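\documentclass{article}
\usepackage{amsmath,amssymb,bm,stmaryrd,enumerate}

\newcommand{\bA}{\bm{A}}
\newcommand{\bI}{\bm{I}}
\newcommand{\f}{\bm{f}}
\newcommand{\bn}{\bm{n}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\one}{\bm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sSM}{\mathcal{S}_M}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Dbox}{\mathcal{D}_{\mathrm{BOX}}}
\newcommand{\bits}[1]{\llbracket #1\rrbracket}
\newcommand{\finis}{\hfill$\square$}
\newtheorem{theorem}{Theorem}

\title{Level set estimation from projection measurements:\\ A short proof of the risk bound and a correction\\ in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projective level set estimator of Krishnamurthy, Bajwa and Willett locates the region where a function exceeds a threshold, using noisy linear measurements and no reconstruction step. Their main theorem bounds its expected excess risk in terms of the spectral norm and the coherence of the measurement matrix. This paper gives a short proof of that bound for the same estimator. The proof works directly in expectation, and its only outside ingredient is Hoeffding's inequality for a single weighted sum. When there are fewer measurements than unknowns, it needs no multiscale approximation either: a tree with one leaf suffices. We obtain the published bound for every matrix in dimension $d\ge3$, and for every underdetermined matrix in dimension $d=2$. For general matrices in dimension two the published bound is false. We prove it with one more factor of $\log N$, where $N$ is the number of pixels, and show that this factor is necessary.
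\end{abstract}

\section{Introduction}

The $\gamma$-level set of a function $f$ on $[0,1]^d$ is $S^*=\{x:f(x)>\gamma\}$. In tomography, interferometry and compressive imaging this set is often the object of interest, while the data are noisy linear projections of $f$. Krishnamurthy, Bajwa and Willett \cite{KBW} proposed to back-project the data once and fit a penalized dyadic tree to the result. Their main theorem \cite[Theorem~2]{KBW} is a rate of convergence for this procedure. Our goal is to derive that rate as directly as possible.

\subsection{Problem formulation}

We use the model of \cite{KBW}. Let $d\ge2$, and divide $[0,1]^d$ into $N$ equal cubes, called pixels, where $N^{1/d}\ge 2$ is a power of two. The data are
\[
\by=\bA\f+\bn\in\mathbb{R}^K,
\]
where
\begin{itemize}
\item $\bA$ is a known $K\times N$ matrix whose columns $\bA^{(i)}$ have unit $\ell_2$ norm;
\item the entry $f_i$ of $\f\in\mathbb{R}^N$ is the average of $f$ over pixel $i$;
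\item the entries of $\bn$ are independent and centered, and satisfy the subGaussian condition $(\E|n_k|^p)^{1/p}\le c_s\sqrt p$ for all $p\ge1$, with $c_s>0$.
\end{itemize}
We write $\|\bA\|_2$ for the spectral norm and $\mu(\bA)=\max_{i\ne j}|\langle\bA^{(i)},\bA^{(j)}\rangle|$ for the coherence. The one result that we quote is Hoeffding's inequality \cite[Theorems~3.2 and~3.3]{Rudelson}: there is an absolute constant $c>0$ such that, with $\tau=c_s/\sqrt c$,
\begin{equation}\label{eq:hoeffding}
\prob\big(|\langle\bm b,\bn\rangle|>t\big)\le2\exp\Big(-\frac{t^2}{\tau^2\|\bm b\|_2^2}\Big)
\qquad\text{for all }\bm b\ne\bm0,\ t>0.
\end{equation}

Let $\lambda$ denote volume and $\Delta$ symmetric difference. Let $\sigma_S$ equal $1$ on a set $S$ and $-1$ off it. The risk and the excess risk of $S$ are
\[
R(S)=\int(\gamma-f)\,\sigma_S,\qquad
\cE(S)=R(S)-R(S^*)=2\int_{\Delta(S,S^*)}|\gamma-f|.
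\]
If $S$ is a union of pixels, then $R(S)=\frac1N\sum_i(\gamma-f_i)\sigma_S(i)$.

\section{Contribution and relation with previous work}

We prove the risk bound from one deterministic inequality, whose random remainder does not depend on the tree selected. We also identify a case in which the bound of \cite{KBW} fails, and determine the correct worst-case order there. The counterexample is not needed for the upper bound.

\subsection{Previous work on level set estimation}

Scott and Nowak \cite{SN} analyzed dyadic classification trees with a penalty that is a sum of square roots over the leaves. Willett and Nowak \cite{WN} adapted the method to level sets when $\bA=\bI$, and \cite{KBW} extended it to general $\bA$. Soni and Haupt \cite{SH} studied a total-variation alternative by simulation. Later risk bounds for trees, such as \cite{BCDD,CG,XGT}, concern other estimators and direct observations. We know of no proof of the main theorem of \cite{KBW} besides the original one.

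That proof has three stages. It first bounds interference and noise on each leaf, and makes the bounds uniform over trees by the prefix-code argument of \cite[Lemma~2]{WN}. It then passes to expectations by conditioning on the resulting event and treating the complement separately. Finally, it bounds the penalty of a multiscale approximation to $S^*$ by appeal to the proof of \cite[Theorem~6]{SN}.

Here the first two stages are replaced by one tail integral and one geometric series. There is no uniform concentration theorem, Kraft inequality or exceptional event, and the interference is bounded once for the whole domain. The third stage disappears when $\mu(\bA)\ge1/N$, which includes the motivating case $K<N$. For the remaining, nearly orthonormal matrices we keep the idea of \cite{SN} of refining only along the boundary, and give the full count in a few lines. The splitting of the error into interference and noise, and the use of $\|\bA\|_2$ to bound the penalty, are from \cite{KBW}.

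\subsection{Relationship with previous work on model selection}

Bounding the expected positive part of ``noise minus penalty'' is a standard device in model selection; see Cavalier and Golubev \cite{CavGol} and Baraud, Giraud and Huet \cite{BGH}. We apply it to individual dyadic boxes. That there are few such boxes, although there are many trees, also underlies Donoho's dyadic CART \cite{Donoho}. The fact that $K<N$ forces $\mu(\bA)\ge1/N$ is a weak form of the Welch bound \cite{Welch}, and our counterexample uses the cancellation behind Hilbert's inequality \cite{HLP}. We prove the elementary versions of both that we need.

\section{Risk bounds for the projective level set estimator}

We recall the estimator of \cite{KBW}. Fix a power of two $M$ with $2\le M\le N^{1/d}$. Let $\mathcal L$ be the family of boxes in $[0,1]^d$ that are products of dyadic intervals of length at least $1/M$. Each is a union of pixels. A candidate $S\in\sSM$ consists of a partition $\pi(S)\subset\mathcal L$ of the unit cube, obtained by successive bisections in arbitrary coordinate directions, together with a label ``in'' or ``out'' on each leaf $L\in\pi(S)$. We also write $S$ for the union of the leaves labeled ``in.''

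A box $L$ of volume $2^{-j}$ has depth $j$ and code length $\bits L=j(\log_2d+2)+1$. Let $\one_L\in\mathbb{R}^N$ be the indicator of its pixels, and put
\[
s_L=\frac{\tau\|\bA\one_L\|_2}{N},\qquad
w_L=\frac{\log(2/\delta)+\bits L\log2}{2},\qquad
p_L=s_L\sqrt{w_L}.
\]
The proof in \cite{KBW} takes $\delta=1/N$; we allow any $\delta\in[1/N,1/2]$. With the proxy observations $\bz=\bA^T\by$, define
\[
\hR(S)=\frac1N\sum_i(\gamma-z_i)\sigma_S(i),\qquad
\pen(S)=\sum_{L\in\pi(S)}p_L.
\]
Since $\|\bA\one_L\|_2^2=\sum_{i,j\in L}\langle\bA^{(i)},\bA^{(j)}\rangle$, this is exactly the penalty in \cite[eq.~(15)]{KBW}. The \emph{projective level set estimator} $\hS$ is any measurable minimizer of $\hR+\pen$ over $\sSM$.

\begin{theorem}[Oracle inequality in expectation]\label{thm:oracle}
Let $\beta=\frac1N\|(\bA^T\bA-\bI)\f\|_1$. Then $\beta\le\mu(\bA)\|\f\|_1$, and for every fixed $S\in\sSM$,
\[
\E\Big[\cE(\hS)+\tfrac13\pen(\hS)\Big]\le\cE(S)+\pen(S)+2\beta+\frac{2\cdot10^d\,\tau\|\bA\|_2}{\sqrt N}.
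\]
\end{theorem}

Section~\ref{sec:oracle} contains the proof. The term $\frac13\pen(\hS)$ takes no additional work, and is used only for the lower bound in Theorem~\ref{thm:lower}.

\subsection{Performance analysis}

For a power of two $m$, let $S_m^*$ be a union of grid cubes of side $1/m$ that minimizes $\lambda(\Delta(S_m^*,S^*))$. Boundaries are taken relative to $[0,1]^d$. Following \cite{KBW,WN}, we say that $f\in\Dbox(\kappa,\gamma,c_1,c_2)$, where $1\le\kappa\le\infty$, if
\begin{enumerate}[(a)]
\item for every power of two $k\le M$, the boundary $\partial S^*$ meets at most $c_1k^{d-1}$ grid cubes of side $1/k$;
\item for every power of two $m$, we have $\int_{\Delta(S_m^*,S^*)}|\gamma-f|\le c_2m^{-\kappa}$.
\end{enumerate}
For $\kappa=\infty$ we read $m^{-\kappa}$ as $0$ when $m\ge2$, and $\kappa/(2\kappa+d-2)$ as $1/2$. As in \cite{KBW}, we assume that for some constant $c_3>0$,
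\begin{equation}\label{eq:M}
M\ge c_3\Big(\frac{N}{\|\bA\|_2^2\log N}\Big)^{1/d}.
\end{equation}
We write $a\preccurlyeq b$ if $a\le Cb$ with $C$ depending only on $d,\kappa,c_1,c_2,c_3,\tau$ and the bound $B$ below, and $a\asymp b$ if $a\preccurlyeq b\preccurlyeq a$.

\begin{theorem}[Upper bound on the expected excess risk]\label{thm:main}
Let $f\in\Dbox(\kappa,\gamma,c_1,c_2)$, with $|f|\le B$ and $|\gamma|\le B$, and assume \eqref{eq:M}. Suppose that $d\ge3$, or $\kappa=\infty$, or $\mu(\bA)\ge1/N$; the last condition holds whenever $K<N$. Then
\begin{equation}\label{eq:main}
\E\big[R(\hS)-R(S^*)\big]\preccurlyeq
\Big(\frac{\|\bA\|_2^2\log N}{N}\Big)^{\frac{\kappa}{2\kappa+d-2}}+\mu(\bA)\|\f\|_1.
\end{equation}
In the remaining case, namely $d=2$, $\kappa<\infty$ and $\mu(\bA)<1/N$, the bound holds with its first term multiplied by $\log N$.
\end{theorem}

We prove this in Section~\ref{sec:main}. In \cite{KBW}, the bound \eqref{eq:main} is asserted for all $d\ge2$ and all $\bA$. The argument there bounds a sum over scales by a constant times $m^{d/2-1}$, the contribution of the finest scale. When $d=2$, however, all scales can contribute equally. The next theorem, proved in Section~\ref{sec:lower}, shows that no other argument can avoid the resulting logarithm.

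\begin{theorem}[The logarithm is necessary in two dimensions]\label{thm:lower}
Let $d=2$, $\bA=\bI$, $\gamma=0$, $\delta=1/N$ and $1\le\kappa<\infty$. There are a fixed function $f\in\Dbox(\kappa,0,3,1)$ with $|f|\le1$ and an infinite sequence of values of $N$ along which
\[
\E\big[R(\hS)-R(S^*)\big]\succcurlyeq\Big(\frac{\log N}{N}\Big)^{1/2}\log N.
\]
This holds for every noise distribution allowed by the model and every $M$ satisfying \eqref{eq:M}.
\end{theorem}

Since $\mu(\bI)=0$, the bound \eqref{eq:main} fails for this $f$, even if its constant may depend on $f$. The corollary on Gaussian projections in \cite{KBW} assumes $K<N$, so the correction does not affect it.

\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:oracle} (Oracle inequality)}\label{sec:oracle}

Every entry of $\bA^T\bA-\bI$ has absolute value at most $\mu(\bA)$, so
\begin{equation}\label{eq:coherence}
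\|(\bA^T\bA-\bI)\bm v\|_1\le N\mu(\bA)\|\bm v\|_1\qquad\text{for all }\bm v\in\mathbb{R}^N.
\end{equation}
In particular $\beta\le\mu(\bA)\|\f\|_1$. Define the noise on a box, and the total amount by which the noise overshoots two thirds of the penalty, by
\[
W_L=\frac1N\langle\bA\one_L,\bn\rangle,\qquad
Z=\sum_{L\in\mathcal L}\Big(|W_L|-\tfrac23p_L\Big)_+ .
\]
Since $\bz-\f=(\bA^T\bA-\bI)\f+\bA^T\bn$, every realization of the noise satisfies
\[
R(\hS)-\hR(\hS)=\frac1N\sum_i(z_i-f_i)\sigma_{\hS}(i)
\le\beta+\sum_{L\in\pi(\hS)}|W_L|\le\beta+\tfrac23\pen(\hS)+Z.
\]
As $\hS$ minimizes $\hR+\pen$, it follows that
\[
R(\hS)+\tfrac13\pen(\hS)\le\hR(S)+\pen(S)+\beta+Z.
\]
The noise is centered, so $\E\hR(S)\le R(S)+\beta$. It remains to bound $\E Z$.

We have $\|\one_L\|_2^2=N\lambda(L)$, and $\bits L\ge3j$ at depth $j$. Hence
\begin{equation}\label{eq:sw}
s_L\le\tau\|\bA\|_2\sqrt{\lambda(L)/N},\qquad e^{-w_L}\le\lambda(L)^{3/2}.
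\end{equation}
A box with $s_L=0$ contributes nothing to $Z$. For any other box, \eqref{eq:hoeffding} gives
\begin{align*}
\E\Big(|W_L|-\tfrac23p_L\Big)_+
&\le\int_0^\infty2e^{-(t+2p_L/3)^2/s_L^2}\,dt\\
&\le\sqrt\pi\,s_L\,e^{-4w_L/9}
\le\frac{2\tau\|\bA\|_2}{\sqrt N}\,\lambda(L)^{7/6}.
\end{align*}
There are $2^k$ dyadic intervals of length $2^{-k}$, and the sum over boxes factors over the coordinates:
\[
\sum_{L\in\mathcal L}\lambda(L)^{7/6}\le\Big(\sum_{k\ge0}2^{-k/6}\Big)^d<10^d.
\]
Thus $\E Z\le2\cdot10^d\tau\|\bA\|_2/\sqrt N$, as required. \finis

\subsection{Proof of Theorem~\ref{thm:main} (Performance analysis)}\label{sec:main}

If $K<N$, then \eqref{eq:coherence} applied to a nonzero $\bm v\in\ker\bA$ gives $\mu(\bA)\ge1/N$, as claimed. Now put
\[
\epsilon=\|\bA\|_2\sqrt{\frac{\log N}{N}},\qquad
\rho=\epsilon^{\frac{2\kappa}{2\kappa+d-2}},\qquad
\Phi(S)=\sum_{L\in\pi(S)}\sqrt{\lambda(L)}\ \ge1,
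\]
so that $\rho$ is the first term in \eqref{eq:main}. Since $\cE\le4B$, we may assume $\epsilon<1$, and then $\epsilon\le\rho$. From \eqref{eq:sw} and $w_L\preccurlyeq\log N$ we get $\pen(S)\preccurlyeq\epsilon\Phi(S)$. Theorem~\ref{thm:oracle} therefore gives
\begin{equation}\label{eq:compare}
\E\,\cE(\hS)\preccurlyeq\cE(S)+\epsilon\,\Phi(S)+\beta\qquad\text{for all }S\in\sSM.
\end{equation}

If $\kappa<\infty$, let $m$ be the largest power of two not exceeding $\min\{M,\rho^{-1/\kappa}\}$. Then $m\asymp\rho^{-1/\kappa}$, because $1\le\rho^{-1/\kappa}\le\epsilon^{-2/d}\le M/c_3$. If $\kappa=\infty$, let $m=2$. In either case, (b) and the choice of $m$ give
\begin{equation}\label{eq:m}
\cE(S_m^*)\preccurlyeq\rho,\qquad \epsilon\,m^{d/2-1}\preccurlyeq\rho.
\end{equation}

\emph{Suppose that $\mu(\bA)\ge1/N$.} Take the tree $S$ with one leaf, labeled ``out'' if $\gamma\ge0$ and ``in'' otherwise. Then $\Phi(S)=1$ and $R(S)\le-|\gamma|+\|\f\|_1/N$, whereas every union of pixels has risk at least $-|\gamma|-\|\f\|_1/N$. So $\cE(S)\le\cE(S_m^*)+2\mu(\bA)\|\f\|_1$, and \eqref{eq:compare} and \eqref{eq:m} prove \eqref{eq:main}.

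\emph{Otherwise}, take $S=S_m^*$ with the following tree. Starting from the unit cube, split a cube into its $2^d$ children, by bisecting in each direction, whenever $\sigma_{S_m^*}$ is not constant on it. A split cube has side $1/k$ with $k<m$. It contains a grid cube of side $1/m$ that belongs to $S_m^*$ and one that does not. By the minimality of $S_m^*$, the first meets $S^*$ and the second meets its complement. The split cube is connected, so it meets $\partial S^*$. Every leaf other than the root is a child of a split cube, and so (a) gives
\begin{equation}\label{eq:count}
\Phi(S_m^*)\le1+\sum_{\substack{k=1,2,4,\dots\\k<m}}c_1k^{d-1}\,2^d\,(2k)^{-d/2}
\preccurlyeq
\begin{cases}m^{d/2-1},&d\ge3,\\ \log(2m),&d=2.\end{cases}
\end{equation}
Insert \eqref{eq:m} and \eqref{eq:count} into \eqref{eq:compare}. For $d\ge3$ this yields \eqref{eq:main}. For $d=2$ the first term acquires the factor $\log(2m)$, which is at most $\log N$ and is constant if $\kappa=\infty$. \finis

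\subsection{Proof of Theorem~\ref{thm:lower} (Necessity of the logarithm)}\label{sec:lower}

The idea is that $1/(x_1-x_2)$ has comparable mass at every scale, while its integral over a dyadic box $L$ is only of order $\sqrt{\lambda(L)}$. For a small multiple of this kernel, no leaf gains enough to pay its penalty. We use different multiples on different ranges of scales, so that one function serves for infinitely many $N$.

\emph{The function.} Let $h_0=1$ and $h_r=2^{-r!}$ for $r\ge1$. Set $f=0$ on the diagonal and
\[
f(x)=\frac{h_r^\kappa}{x_1-x_2}\qquad\text{if }h_r<|x_1-x_2|\le h_{r-1}.
\]
Then $|f(x)|\le|x_1-x_2|^{\kappa-1}\le1$ off the diagonal, and $S^*=\{x_1>x_2\}$. The diagonal meets at most $3k$ squares of side $1/k$, which is (a). The set $\Delta(S_m^*,S^*)$ lies in the $m$ diagonal squares of side $1/m$. These have total area $1/m$, and $|f|\le m^{1-\kappa}$ on them, which is (b).

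Fix a large $r$. Put $m=1/h_{r-1}$ and $a=h_r^\kappa=m^{-\kappa r}$. Let $u$ equal $f$ on the strip $|x_1-x_2|\le1/m$ and zero elsewhere. Then $u$ is antisymmetric in $(x_1,x_2)$, it satisfies $|u(x)|\le a/|x_1-x_2|$, and
\begin{equation}\label{eq:U}
U:=\int|u|\ge2a\int_{m^{-r}}^{1/m}\frac{1-t}{t}\,dt\ge a(r-1)\log m.
\end{equation}

\emph{Cancellation on boxes.} Let $L=I\times J$ be a dyadic box. If $I$ and $J$ lie on opposite sides of a point $b$, then $|x_1-x_2|\ge2\sqrt{|x_1-b|\,|x_2-b|}$ on $L$, and integration gives $\int_L|u|\le2a\sqrt{\lambda(L)}$. Otherwise $I$ and $J$ are nested. The square $(I\cap J)^2$ then contributes zero to $\int_Lu$ by antisymmetry, and the rest of $L$ consists of at most two rectangles of the first kind. In all cases,
\begin{equation}\label{eq:hilbert}
\Big|\int_Lu\Big|\le4a\sqrt{\lambda(L)}.
\end{equation}

\emph{The choice of $N$.} Let $N$ be the largest power of four for which $\epsilon=\sqrt{(\log N)/N}$ satisfies $\tau\epsilon\ge36a$. For large $r$ it exists, and maximality gives $\tau\epsilon\le72a$. Hence $\epsilon\asymp a$ and $\log N\asymp r\log m$. Also $m\le a^{-1/2}\le M$ for large $r$, since $M\ge c_3/\epsilon$. Here $s_L=\tau\sqrt{\lambda(L)/N}$ and $w_L\ge\frac12\log N$, so $p_L\ge24a\sqrt{\lambda(L)}$. Summing \eqref{eq:hilbert} over the leaves of any $S\in\sSM$, we obtain
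\begin{equation}\label{eq:flat}
\Big|\,U-2\int_{\Delta(S,S^*)}|u|\,\Big|=\Big|\int u\,\sigma_S\Big|\le\tfrac16\pen(S).
\end{equation}

\emph{The risk.} We have $|f|\ge|u|$ everywhere, with equality on $\Delta(S_m^*,S^*)$. Thus \eqref{eq:flat} gives
\[
\cE(\hS)\ge U-\tfrac16\pen(\hS),\qquad \cE(S_m^*)\le U+\tfrac16\pen(S_m^*).
\]
For the tree in \eqref{eq:count}, $\pen(S_m^*)\preccurlyeq\epsilon\log m$. Theorem~\ref{thm:oracle}, with $S=S_m^*$ and $\beta=0$, now shows that
\[
2U-\E\,\cE(\hS)\le\E\Big[\cE(\hS)+\tfrac13\pen(\hS)\Big]\le U+Ca\log m,
\]
where $C$ does not depend on $r$. By \eqref{eq:U}, for all large $r$,
\[
\E\,\cE(\hS)\ge(r-1-C)\,a\log m\succcurlyeq\epsilon\log N.
\]
Since $N\to\infty$ with $r$, the theorem follows. \finis

\section{Conclusion}

The risk bound for the projective level set estimator follows from summing the expected noise overshoot over dyadic boxes and comparing the estimate with one fixed tree. In dimension two, the bound for general matrices needs exactly one more factor of $\log N$ than was stated in \cite{KBW}. That conclusion concerns this estimator; we make no claim about the minimax rate.

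The one-leaf comparison also shows a limitation of \eqref{eq:main}: when $K<N$, its right-hand side is already achieved by an estimate that ignores the data. A guarantee that reflects the information in underdetermined measurements therefore needs a finer interference term than $\mu(\bA)\|\f\|_1$. Inequalities \eqref{eq:compare}--\eqref{eq:count} hold for every $\bA$ and allow $\frac1N\|(\bA^T\bA-\bI)\f\|_1$ in its place, with the extra logarithm in the first term when $d=2$.

\begin{thebibliography}{99}

\bibitem{BGH}
{\sc Y.~Baraud, C.~Giraud, and S.~Huet}, {\em Gaussian model selection with an unknown variance}, Ann. Statist., 37 (2009), pp.~630--672.

\bibitem{BCDD}
{\sc P.~Binev, A.~Cohen, W.~Dahmen, and R.~DeVore}, {\em Classification algorithms using adaptive partitioning}, arXiv:1411.0839 (2014).

\bibitem{CavGol}
{\sc L.~Cavalier and Yu.~Golubev}, {\em Risk hull method and regularization by projections of ill-posed inverse problems}, Ann. Statist., 34 (2006), pp.~1653--1677.

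\bibitem{CG}
{\sc S.~Chatterjee and S.~Goswami}, {\em Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees}, arXiv:1911.11562 (2019).

\bibitem{Donoho}
{\sc D.~L. Donoho}, {\em CART and best-ortho-basis: A connection}, Ann. Statist., 25 (1997), pp.~1870--1911.

\bibitem{HLP}
{\sc G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya}, {\em Inequalities}, 2nd ed., Cambridge University Press, 1952.

\bibitem{KBW}
{\sc K.~Krishnamurthy, W.~U. Bajwa, and R.~Willett}, {\em Level set estimation from projection measurements: Performance guarantees and fast computation}, SIAM J. Imaging Sci., 6 (2013), pp.~2047--2074. Statements and numbering refer to arXiv:1209.3990.

\bibitem{Rudelson}
{\sc M.~Rudelson}, {\em Recent developments in non-asymptotic theory of random matrices}, arXiv:1301.2382 (2013).

\bibitem{SN}
{\sc C.~Scott and R.~Nowak}, {\em Minimax-optimal classification with dyadic decision trees}, IEEE Trans. Inform. Theory, 52 (2006), pp.~1335--1353.

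\bibitem{SH}
{\sc A.~Soni and J.~Haupt}, {\em Level set estimation from compressive measurements using box constrained total variation regularization}, arXiv:1210.2474 (2012).

\bibitem{Welch}
{\sc L.~R. Welch}, {\em Lower bounds on the maximum cross correlation of signals}, IEEE Trans. Inform. Theory, 20 (1974), pp.~397--399.

\bibitem{WN}
{\sc R.~Willett and R.~Nowak}, {\em Minimax optimal level-set estimation}, IEEE Trans. Image Process., 16 (2007), pp.~2965--2979.

\bibitem{XGT}
{\sc Z.~Xu, S.~Ghosh, and Y.~S. Tan}, {\em On the statistical optimality of optimal decision trees}, arXiv:2603.05340 (2026).

\end{thebibliography}
\end{document}
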